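# Interactive Quantum Communication with Noisy Entanglement: Error Rates 1/4, 1/3 and 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the fraction of adversarial errors that can be tolerated when two-party quantum protocols are simulated with classical communication and noisy entanglement. The parties share only copies of a finite-dimensional state $\rho$, whose purification belongs to the adversary. They speak in a fixed order over a sufficiently large constant alphabet. For every distillable $\rho$, the threshold is exactly $1/(2+s)$, where $s\in\{0,1,2\}$ counts the sides on which $\rho$ has a symmetric extension. Every smaller error rate is achievable with linear communication, linearly many copies and exponentially small error. For Werner states of fidelity $F$, the threshold is $1/4$ throughout $1/2<F\le 3/4$, and jumps to $1/2$ for $F>3/4$. We also treat qubit EPR pairs of which a fraction $\eta$ is corrupted adversarially in advance, a model raised by Brassard, Nayak, Tapp, Touchette and Unger. The threshold is then $1/2$ for $\eta<1/4$ and $1/4$ for $1/4<\eta<1/2$, and simulation is impossible for $\eta\ge1/2$.

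## 1. Introduction

Interactive coding asks how a conversation designed for a perfect channel can be held over a corrupted one. Schulman [16] showed that a constant fraction of adversarial errors can be overcome at a constant factor in length. For large constant alphabets and a fixed order of speaking, the threshold for this fraction is $1/4$ [6]. It rises to $1/2$ if the parties have a secret key [8].

Brassard, Nayak, Tapp, Touchette and Unger [4] extended the theory to quantum protocols. Their simulator uses perfect entanglement and a corrupted classical channel, and tolerates every error rate below $1/2$. Entanglement has two roles in it: it carries the quantum messages, and it supplies a secret key. Subsequent work improved the communication rate at low noise [12].

Section 6.4 of Ref. [4] lets the entanglement be noisy as well. The parties share Werner states of fidelity $F>1/2$, purified by the adversary. The error rate obtained there is inversely proportional to the number of rounds of distillation, so it tends to zero as $F\to1/2$. The only upper bound is $1/2$. Other kinds of noise are left open, and adversarial corruption of EPR pairs beyond the reach of one-way codes is singled out. We know of no later improvement on either question. Work on two-way distillation [1, 2, 3], and on communication complexity with noisy entanglement [11], assumes a reliable classical channel.

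The closest classical result is due to Maurer and Wolf [13]. They showed that correlated random variables with a positive key rate permit key agreement over an unauthenticated channel exactly when the adversary can simulate neither party. The parties there may abort when attacked. A natural quantum counterpart of simulatability is the existence of a symmetric extension, a known obstruction to one-way key distillation [14].

It is not evident that symmetric extensions govern our problem. Two-way distillation destroys them. Moreover, an impersonator need only imitate a party's classical messages, which could be easier than reproducing that party's quantum system. Finally, our parties may not abort. When a message has several plausible decodings they must still proceed, and they cannot copy their quantum systems to try each one.

## 2. Overview of Results

A state $\rho^{AB}$ is *$A$-extendible* if it is the marginal of a state on $AA'B$ that is invariant under exchanging $A$ and $A'$. Define $B$-extendibility likewise, and let $s(\rho)$ be the number of sides on which $\rho$ is extendible. The *threshold* is the supremum of the tolerable error rates in the model of Section 3.2. In that model the order of speaking is fixed, the simulator chooses its alphabet, and the adversary Eve holds the purification of the shared state.

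**Theorem 1.** *Let $\rho$ be a finite-dimensional bipartite state. If $\rho$ is not distillable, simulation is impossible even without transmission errors. If $\rho$ is distillable, its threshold is*
$$\frac1{2+s(\rho)}.$$
*At every smaller error rate, protocols of length $N$ can be simulated with $O(N)$ symbols from a constant alphabet, $O(N)$ copies of $\rho$, and error $2^{-\Omega(N)}$. If the parties must strictly alternate, the threshold of a distillable state is $1/2$ when $s(\rho)=0$ and $1/4$ otherwise.*

The constants depend on $\rho$ and on the error rate. As in Ref. [4], we do not claim computational efficiency. The upper bounds hold for any length, alphabet and number of copies.

Let $\Phi$ be the projector onto an EPR pair, and let $W_F=F\Phi+\frac{1-F}3(I-\Phi)$ be the Werner state.

**Corollary 2.**

1. *The threshold of $W_F$ is $1/4$ for $1/2<F\le3/4$, and $1/2$ for $F>3/4$.*
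2. *An EPR pair whose second qubit is erased with probability $p\in[1/2,1)$ has threshold $1/3$.*
3. *There is an undistillable state $\tau$ such that $W_{3/4}\otimes\tau$ has threshold $1/2$.*

Thus Werner states of any fidelity above $3/4$ tolerate the same error rates as perfect EPR pairs. Also, a state that supports no simulation by itself can double the threshold of another.

The same methods handle adversarial noise on the entanglement.

**Theorem 3.** *Suppose that the parties share qubit EPR pairs, and that Eve corrupts a fraction at most $\eta$ of them, possibly in superposition, before the simulation begins. The threshold is $1/2$ if $\eta<1/4$, and $1/4$ if $1/4<\eta<1/2$. Smaller rates are achieved by alternating simulators with the guarantees of Theorem 1. If $\eta\ge1/2$, simulation is impossible.*

### 2.1 First Component: Distillation under List Decoding

We divide time into a constant number of slots and list decode each slot. List decoding is an established tool in interactive coding [5, 9]. To apply it to quantum operations, we run a separate distillation, on separate copies, for every possible guess of where the true messages lie in the lists. At least one guess is right. The parties touch their inputs only after they have identified a correct run. Counting received symbols identifies one in time to tolerate rate $1/4-\varepsilon$.

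### 2.2 Second Component: Teleporting a Proof of Identity

Higher rates require faster identification. Each party distills further entanglement with whoever is at the other end, and uses it to teleport some undistilled systems. The recipient tests these jointly with his or her own. The test is sound even if the distillation was carried out with Eve, because passing it without the genuine systems would violate monogamy of entanglement.

The positions of the teleported systems encode the statement being certified, so relaying them does not let Eve certify a different statement. Choosing positions according to the message follows classical authentication from correlated strings [13].

When exactly one side is extendible, that party first applies a filter and announces the outcomes. The observation that one such filter can break a symmetric extension appears in Ref. [14]. Protecting the announcement takes one third of the transmissions, which matches the upper bound.

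### 2.3 Organization

Section 3 gives definitions and tools. Section 4 achieves rate $1/4-\varepsilon$ for every distillable state. Section 5 completes the proofs of Theorem 1 and Corollary 2. Section 6 proves Theorem 3, and Section 7 lists open questions.

## 3. Preliminaries

### 3.1 Quantum States

The *fidelity* of a two-qubit state $\sigma$ is $\operatorname{Tr}(\Phi\sigma)$, and similarly for several pairs. A state is *distillable* if local operations and classical communication (LOCC) on enough copies produce a pair of fidelity arbitrarily close to one.

LOCC maps have product Kraus operators. Hence, for a distillable $\rho$, there are an integer $k$ and contractions $\Lambda_A,\Lambda_B$ with qubit outputs such that
$$(\Lambda_A\otimes\Lambda_B)\rho^{\otimes k}(\Lambda_A\otimes\Lambda_B)^\dagger \tag{1}$$
is nonzero and, once normalized, has fidelity at least $0.99$.

For an operator $0\le M\le I$ on a system $VP$, put
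$$\theta(M)=\tfrac12\big\|M^{VP}+M^{VP'}\big\|,$$
where $P'$ is a copy of $P$. The following duality is standard; see, e.g., Ref. [14].

**Lemma 4.** *The maximum of $\operatorname{Tr}(M\sigma)$ over $P$-extendible states is $\theta(M)$. If $\sigma$ is not $P$-extendible, some $0\le M\le I$ satisfies $\operatorname{Tr}(M\sigma)>\theta(M)$. Moreover, $\theta(\Phi)=3/4$.*

*Proof.* Evaluating $(M^{VP}+M^{VP'})/2$ on a symmetric extension gives the upper bound. Averaging a top eigenstate with its image under the exchange attains it. The extendible states form a compact convex set, so a separating hyperplane, shifted and rescaled, gives the second claim. Finally, $\Phi^{VP}\Phi^{VP'}\Phi^{VP}=\Phi^{VP}/4$, so the sum of these two projectors has norm $3/2$. ∎

**Lemma 5.** *Let $0<\xi\le1$. On $u$ copies of $VPP'$, let $R$ and $R'$ be the spectral projectors of $\sum_iM^{V_iP_i}$ and $\sum_iM^{V_iP'_i}$ onto eigenvalues at least $(\theta(M)+\xi)u$. Then $\|R'R\|\le e^{-\xi^2u/4}$.*

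*Proof.* Write $\theta=\theta(M)$ and $a=\xi/4$. Expanding the exponentials gives
$$\big\|e^{aM^{VP'}}e^{aM^{VP}}\big\|\le1+2a\theta+(e^{2a}-1-2a)\le e^{2a\theta+4a^2}.$$
Let $X$ and $X'$ be the two sums. Since $R'R=(R'e^{-aX'})(e^{aX'}e^{aX})(e^{-aX}R)$, its norm is at most
$$e^{-2a(\theta+\xi)u}e^{(2a\theta+4a^2)u}=e^{-\xi^2u/4}.\qquad∎$$

### 3.2 Communication Model

We follow Ref. [4]. A noiseless protocol of even length $N$ consists of public local unitaries separated by $N$ alternating one-qubit messages. Its input is arbitrary, and may be entangled with Eve and with a reference system.

A *simulator* has black-box access to these unitaries and their inverses. Alice and Bob have private randomness and a supply of noisy entanglement, called the *source*. They share nothing else. They send $N'$ classical symbols in an order fixed in advance. Eve holds the purification of the source, reads every symbol, and adaptively alters at most $t$ of them. The *error rate* is $t/N'$.

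The *error* of the simulator is the worst-case trace distance between its output and the noiseless output, including the reference and excluding Eve's register. Trace distance is normalized to lie in $[0,1]$. A rate is *tolerable* if there are simulators for all lengths, withstanding at least that rate, whose error tends to zero as $N\to\infty$.

In our constructions all lengths are $\Theta(N)$, and $N$ is sufficiently large. *Negligible* means $2^{-\Omega(N)}$.

### 3.3 Simulation with Perfect Entanglement

We use the main simulator of Ref. [4] as a subroutine, and call it the *core*. Call an index $i$ *clean* if transmissions $2i$ and $2i+1$ both arrive unaltered.

**Lemma 6** (from Section 5.2 of Ref. [4]). *For every $\zeta\in(0,1)$ there is an alphabet with the following property. For $T\ge2(N+1)/\zeta$, there is an alternating simulator with $2T$ transmissions and $O(T)$ perfect EPR pairs whose error against any adversary is at most*
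$$\Pr[\text{fewer than }\zeta T\text{ indices are clean}]+2^{-\Omega(T)}.$$

*Proof.* For arbitrarily small constants $\varepsilon_\alpha,\varepsilon_\beta>0$, Ref. [4] divides the rounds of its simulator into good, bad and erasure rounds, and proves three statements.

- The output is exact if the numbers of good and bad rounds satisfy $N_{\rm g}-4N_{\rm b}\ge N+1$.
- If $D$ corruptions go undetected, then $N_{\rm b}\le2D+2\varepsilon_\alpha T$.
- Each corruption goes undetected with probability at most $\varepsilon_\beta$, conditioned on the past.

Take $\varepsilon_\alpha=\zeta/40$ and $\varepsilon_\beta=\zeta/160$. Then $D\le4\varepsilon_\beta T$ except with probability $2^{-\Omega(T)}$. If $i$ is clean, round $i+1$ is not an erasure round. With $\zeta T$ clean indices we therefore have $N_{\rm g}-4N_{\rm b}\ge\zeta T-5N_{\rm b}\ge\zeta T/2\ge N+1$. ∎

### 3.4 Classical Codes

Let $1/\gamma$ be an integer. Over an alphabet of size $q$, greedy selection gives at least $q^{\gamma^2m/4}/2^m$ words of length $m$, any two agreeing in at most $\gamma^2m/4$ places. Thus messages of $O(m)$ bits can be encoded over a constant alphabet.

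For any received word, fewer than $L=2/\gamma$ codewords agree with it in $\gamma m$ or more places. Otherwise inclusion–exclusion would give $m\ge L\gamma m-\binom L2\gamma^2m/4>m$. These codewords, in lexicographic order, form the *list* of the received word.

We also need a family of sets.

**Lemma 7.** *Fix an integer $Q\ge2$ and $0<\xi\le1$. There is $\kappa>0$ such that, for $n=Qw$, there are sets $S_x\subseteq[n]$ of size $w$, indexed by $x\in\{0,1\}^{\lfloor\kappa n\rfloor}$, with these properties.*

1. *If $x\ne y$, then $|S_x\cap S_y|\le(1+\xi^2/2)w/Q$.*
2. *If $f:[n]\to[0,1]$ has mean $\bar f$, then at most $2Q/\xi^2$ indices $x$ satisfy $\sum_{i\in S_x}f(i)<(\bar f-\xi)w$.*

*Proof.* Divide $[n]$ into $w$ groups of size $Q$, and consider sets with one point in each group. By the Chernoff bound, a random such set violates property 1 against a given one with probability $2^{-\Omega(n)}$. Greedy selection gives the family.

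Put $u_x=\mathbf 1_{S_x}-\mathbf 1/Q$. Then $\|u_x\|^2\le w$, and $\langle u_x,u_y\rangle\le\xi^2w/(2Q)$ for $x\ne y$. Suppose that $b$ indices satisfy $\langle u_x,f\rangle<-\xi w$. Applying Cauchy–Schwarz to the sum of their vectors gives
$$(b\xi w)^2\le Qw\left(bw+\frac{b^2\xi^2w}{2Q}\right),$$
so $b\le2Q/\xi^2$. ∎

## 4. Basic Simulation Protocol

### 4.1 Result

**Theorem 8.** *For every distillable $\rho$ and $\varepsilon\in(0,1/4)$, there is an alternating simulator tolerating error rate $1/4-\varepsilon$. It uses $O(N)$ symbols from a constant alphabet and $O(N)$ copies of $\rho$, and has negligible error.*

### 4.2 Concurrent Distillation

Index the copies in the source by *positions* $1,\dots,n$. In an *exchange*, each party sends one message of fixed length, computed before receiving the other's. The simulator depends on the source only through the next lemma. Its four exchanges and random reservations leave room for Section 6.

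**Lemma 9.** *Let the source be $\rho^{\otimes n}$, with $\rho$ distillable. There is a positive function $\lambda$ such that, for any finite list of positive constants $\beta_j$ with sum at most one, there are protocols $\mathcal D_j$ with these properties.*

1. *At the outset, each party reserves disjoint sets of positions, possibly using private coins. The $j$th set has size at most $\beta_jn$. Whatever messages arrive, that party's side of $\mathcal D_j$ touches no source system outside this set.*
2. *$\mathcal D_j$ has four exchanges, of total length at most $\beta_jn$ bits.*
3. *Over a noiseless channel, $\mathcal D_j$ outputs $\lfloor\lambda(\beta_j)n\rfloor$ pairs with joint fidelity $1-2^{-\Omega(n)}$.*

*Proof.* Both parties reserve the same fixed sets and divide them into blocks of $k$ copies. They apply the filters in (1) and exchange success bits. Except with negligible probability, both filters succeed on at least half the expected number of blocks, and the parties keep that many. The resulting pairs are independent and have fidelity at least $0.99$.

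Teleportation through such a pair is a Pauli channel with error probability at most $0.01$. There are qubit stabilizer codes of positive rate that correct a $0.02$ fraction of errors [7]. Alice encodes halves of fresh EPR pairs in such a code and teleports the codeword, and Bob decodes. By the Chernoff bound, this fails with negligible probability. The communication is linear in the number of reserved copies, so reserving a small enough constant fraction gives property 2. Unused exchanges are empty, and a party unable to proceed uses dummy messages and outputs. ∎

A run of $\mathcal D_j$ is *faithful* if every message received equals the one sent.

**Lemma 10.** *Suppose these protocols run inside a larger experiment that supplies their incoming messages and may read their classical data, but does not otherwise act on their registers before they end. Replace the output of each faithful run, when it ends, by fresh perfect EPR pairs. This changes the final state of the experiment negligibly.*

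*Proof.* Fix one run. Compare the experiment with one in which this run's messages are always delivered correctly. The two coincide on histories where the run is faithful. In the second, nothing outside the run influences its registers, so property 3 applies.

Consequently, the subnormalized state of the faithful branch has negligible weight outside the projector onto perfect output pairs. That projector has rank one on the output. By the gentle measurement lemma, the branch is negligibly far from perfect pairs in tensor product with everything else. Apply this to each of the constantly many runs in turn. ∎

We call the experiment with these replacements *idealized*, and analyse only that experiment from now on.

### 4.3 Description of the Simulator

Put
$$K=\lceil16/\varepsilon\rceil,\qquad\gamma=1/K,\qquad L=2K.$$
There are $T=Km$ rounds of two transmissions each, divided into $K$ *slots* of $m$ rounds. Choose $T=\Theta(N)$ large enough for Lemma 6 with $\zeta=\varepsilon/4$. Eve's budget is $t=\lfloor(1-\varepsilon)T/2\rfloor$.

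Each transmitted symbol has a *control* component and a *core* component. At the start of a slot, each party prepares a *packet*, encodes it as in Section 3.4, and sends the codeword in the control components. At the end of the slot, each party computes the list of the received word.

**Sessions.** A *session* is a tuple
$$g=(j_1,\dots,j_5;\ a_1,\dots,a_5;\ b_1,\dots,b_5),$$
where $j_1<\dots<j_5$ are slots and $a_r,b_r\in[L]$. Its $r$th exchange is carried in the packets of slot $j_r$. Alice reads the incoming message of this session from entry $a_r$ of her list, and Bob from entry $b_r$ of his. A missing entry is read as zeros. All sessions are executed. Their number $J$ depends only on $\varepsilon$. We order them by $j_4$, breaking ties in a fixed way.

The first four exchanges of each session carry a separate protocol from Lemma 9, with parameter $\beta=1/J$. We call it the session's *main run*. The fifth exchange is unused until Section 5. Take $n=\Theta(T)$ large enough that one main run supplies all the pairs needed by the core.

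**Records and votes.** A party's *record at slot $i$* consists of the messages it sent and received in all main runs with $j_4\le i$. The packet for slot $j$ contains the session messages scheduled for that slot and the sender's record at slot $j-1$. It has $O(m)$ bits, so the alphabet is constant.

A *claim* is a pair $c=(i,y)$, asserting that the other party's record at slot $i$ is $y$. A packet for a slot $j>i$ *endorses* $c$ if its record restricts to $y$. Take the largest agreement between the word received in slot $j$ and the encoding of an endorsing packet, and subtract $\gamma m$. The number of *votes* $v_j(c)$ is the maximum of this quantity and zero. A party *accepts* $c$ as soon as its total number of votes exceeds $t$.

**Starting the core.** A party becomes *ready* on accepting a claim $(i,y)$ which, compared with its own record, shows a faithful main run with $j_4\le i$. It selects the first such session, and uses that run's output as its entanglement for the core.

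Until it is ready, a party sends a fixed dummy symbol in the core component and stores the core symbols it receives. On becoming ready, it performs all its overdue core steps using the stored symbols, and discards the symbols these steps produce. It then continues the core on schedule. The output of the core is the output of the simulation.

### 4.4 Analysis

Let $e_j$ be the number of corruptions in slot $j$, counting both directions. Put $e=\sum_je_j$ and $f_j=m-e_j$. The packet actually sent endorses every true claim about an earlier slot, and no false one. By the distance of the code,
$$v_j(c)\ge f_j-\gamma m\ \text{ for true }c,\qquad v_j(c)\le e_j\ \text{ for false }c. \tag{2}$$

Call slot $j$ *open* if $f_j\ge\gamma m$. In an open slot, both lists contain the true packet. If $e\le(1-\varepsilon)T$, there are at least five open slots, since otherwise
$$\varepsilon T\le\sum_jf_j\le4m+\gamma T=5\gamma T.$$
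Let $g^\circ$ be the session given by the first five open slots, now denoted $j_1,\dots,j_5$, and by the places of the true packets in their lists. All its messages are delivered correctly. In particular, a party that accepts the true claim about slot $j_4$ is ready.

We state the remaining analysis so that it also applies to the acceptance rules of Section 5.

**Lemma 11.** *Suppose that, except with negligible probability, no false claim is accepted and there is a number $d\ge0$, possibly depending on the execution, such that:*

1. *$e+d\le(1-\varepsilon)T$;*
2. *at the end of every slot from $j_5$ onward, each party has accepted the true claim about slot $j_4$ if that claim has more than $d$ votes.*

*Then the simulation has negligible error.*

*Proof.* Consider an execution satisfying the hypotheses. Let $j^*\ge j_5$ be the first slot at whose end both parties are ready, with $j^*=K$ if there is none. We bound $\sum_{j\le j^*}(f_j-\gamma m)$.

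Slots before $j_5$ that are not open contribute negatively. The slots $j_1,\dots,j_5,j^*$ contribute at most $6m$. If there are slots strictly between $j_5$ and $j^*$, some party is still not ready after them, so by (2) they contribute at most $d$. Hence $\sum_{j\le j^*}f_j\le d+7\gamma T$, and
$$\sum_{j>j^*}f_j\ge T-e-d-7\gamma T\ge\varepsilon T/2. \tag{3}$$
In particular $j^*<K$, so both parties become ready. The remaining slots contain $(K-j^*)m-1$ disjoint pairs of transmissions $(2i,2i+1)$, and each corruption spoils at most one. By (3), at least $\varepsilon T/4$ of them are clean.

A true claim about slot $i$ reveals exactly which main runs with $j_4\le i$ are faithful. Because sessions are ordered by $j_4$, both parties select the first session whose main run is faithful. Its pairs are perfect, and only the core uses them.

Now consider a second experiment, in which the core runs from the beginning on its own perfect pairs. Its adversary simulates Eve and all the other activity of both parties. Whenever a simulated sender is not ready, this adversary discards the outgoing core symbol unread and substitutes the dummy.

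The early core steps act on private registers and produce only discarded messages. They can therefore be postponed until the party is ready. On executions satisfying the hypotheses, the two experiments thus give the same subnormalized output state. These executions have overwhelming probability in both experiments, and each has $\varepsilon T/4$ clean indices. Lemma 6 completes the proof. ∎

*Proof of Theorem 8.* By (2), a false claim gets at most $t$ votes and is never accepted. Apply Lemma 11 with $d=t$. The error rate $t/(2T)$ is at least $1/4-\varepsilon$. ∎

## 5. Tolerating Maximal Error Rates

The next two theorems, with Theorem 8, prove Theorem 1 for distillable states.

**Theorem 12.** *Suppose a simulator using copies of $\rho$ has error less than $1/2$ against $t$ corruptions. Then each party sends more than $t$ symbols. A party on whose side $\rho$ is extendible sends more than $2t$. In particular, $N'>(2+s(\rho))t$, and an alternating simulator has $N'>4t$ when $s(\rho)\ge1$.*

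**Theorem 13.** *Let $\rho$ be distillable and $\varepsilon\in(0,1/4)$. If $s(\rho)=0$, an alternating simulator tolerates rate $1/2-\varepsilon$. If $s(\rho)=1$, a simulator with a fixed order of speaking tolerates rate $1/3-\varepsilon$. Both have the resource and error bounds of Theorem 8.*

The undistillable case is immediate: simulating a protocol that hands Bob half of an EPR pair distills $\rho$.

### 5.1 Proof of Optimality

Consider a noiseless protocol in which each party learns an input bit of the other, and fix Bob's bit. Suppose Alice sends $N_A$ symbols. If $N_A\le t$, Eve replaces them all by a fixed symbol, and Bob learns nothing about Alice's bit.

Now suppose that $N_A\le2t$ and that $\rho$ has a symmetric extension $\omega^{AA'B}$. We adapt the attack of Ref. [6]. Eve holds a purification, so by Uhlmann's theorem she can locally produce systems $A'$ that extend the source to $\omega^{\otimes n}$. She uses them to run a second copy of Alice's program. Both copies receive Bob's symbols unaltered.

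In the first scenario, Alice has input $0$ and Eve's copy has input $1$. In the second, these inputs are exchanged. In both, Eve gives Bob the first $\lceil N_A/2\rceil$ symbols of the program with input $0$, and the remaining symbols of the program with input $1$. Each scenario costs at most $t$ corruptions.

The scenarios differ only by exchanging $A$ and $A'$, which preserves $\omega^{\otimes n}$. Bob's output therefore has the same distribution in both, and is wrong with probability at least $1/2$ in one of them. Exchanging the roles of the parties completes the proof of Theorem 12. ∎

### 5.2 Proof of Achievability

#### 5.2.1 The identity test

Each party acts both as a *prover* and as a *verifier*. For each of the two directions, we assume the following property of the source.

> **(W)** At position $i$, the verifier holds $V_i$ and the prover holds $P_i$. There is an operator $0\le M\le I$ such that measuring $M$ on all the systems $V_iP_i$ gives an average of at least $\theta+7\xi$, except with negligible probability. Here $\theta=\theta(M)$, and $\xi\in(0,1/8]$ is a constant common to both directions.

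If $s(\rho)=0$, this follows from Lemma 4 and Hoeffding's inequality.

We add to each session a second protocol from Lemma 9, the *transport run*, carried in the same four exchanges. Its messages are not included in the records. The constants are chosen in the following order.

1. Give the transport runs parameter $\beta'=\xi/(4J)$.
2. Take $Q\ge8J/\xi$ so large that one transport run yields enough pairs to teleport $w=n/Q$ prover systems in each direction.
3. Take $\kappa$ and the sets $S_x$ from Lemma 7.
4. Give the main runs parameter $\beta=\min\{\beta',\kappa/(4J)\}$.
5. Take $n=\Theta(T)$ divisible by $Q$ and large enough for one main run to supply the core.

The union $Z$ of all reserved sets of both parties has size at most $\xi n$. A record has at most $\kappa n/4$ bits.

For each session, each party chooses a uniformly random *nonce* of $\lfloor\kappa n/2\rfloor$ bits and sends it in the first exchange. A *label* is a tuple
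$$x=(\text{prover's name},\ \text{session},\ \text{verifier's nonce},\ \text{prover's record at }j_4),$$
where $j_4$ is that session's fourth slot. It fits in $\lfloor\kappa n\rfloor$ bits. When a party forms a label, a position is *available* to it unless that party has reserved the position, or has earlier formed a label whose set contains it.

The fifth exchange of a session proceeds as follows, in each direction.

1. The prover forms $x$ from its own record and the received nonce. For each $i\in S_x$ in order, it teleports $P_i$ through the transport pairs, substituting a fixed state if $i$ is unavailable. It sends its record and the teleportation outcomes.
2. The verifier forms $x'$ from its own nonce and the received record $y$. It completes the teleportation and names the resulting systems $P'_i$, for $i\in S_{x'}$ in order.
3. The verifier measures $M$ on $V_iP'_i$ for each available $i\in S_{x'}$. The claim $(j_4,y)$ *passes* if the outcomes sum to at least $(\theta+4\xi)w$.

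Proofs are prepared at the start of the slot and tested at its end, in the order of the sessions. Packets still have $O(m)$ bits. Reserved systems are not touched by their owner's proofs or tests, so Lemma 10 applies.

#### 5.2.2 Analysis of the test

**Lemma 14.** *Assume (W). Except with negligible probability, no false claim passes, and both tests pass in every session whose five exchanges are delivered correctly.*

*Proof.* There are $2J$ tests, so it suffices to treat one. Let $\nu$ be its verifier's nonce. Call a string $(z_1,\dots,z_n)$ of eigenvalues of $M$ *good* if every label $x$ containing $\nu$ satisfies
$$\sum_{i\in S_x\setminus Z}z_i\ge(\theta+5\xi)w\qquad\text{and}\qquad|S_x\cap Z|\le2\xi w. \tag{4}$$

Suppose the $z_i$ have average at least $\theta+7\xi$. Apply Lemma 7 to $f(i)=z_i\mathbf 1[i\notin Z]$ and to $f(i)=\mathbf 1[i\notin Z]$. It shows that at most $4Q/\xi^2$ labels violate (4). Only a negligible fraction of the nonces occur in these labels.

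Let $\psi$ purify the initial state, and let $G$ be the joint spectral projector of the operators $M^{V_iP_i}$ onto good strings. The nonce, the reservations and the source are independent. Hence $\|(I-G)\psi\|^2$ is negligible on average over $\nu$ and $Z$.

Fix the nonce and the reservations. The probability of any event is $\|Y\psi\|^2$ for some contraction $Y$, and is at most $2\|YG\psi\|^2+2\|(I-G)\psi\|^2$. It therefore suffices to bound the weight of failure when the experiment starts from $G\psi$.

Describe the experiment up to the measurement in step 3 by operators $O_h$, indexed by classical histories, with $\sum_hO_h^\dagger O_h=I$. The history determines $x'$. Let $U$ be the set obtained from $S_{x'}$ by deleting $Z$ and every $S_x$ for which $x\ne x'$ is a label already formed by either party.

At most $4J$ labels are ever formed, so these sets $S_x$ remove at most $4J\cdot2w/Q\le\xi w$ positions. For every good string, (4) now gives
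$$|S_{x'}\setminus U|\le3\xi w,\qquad\sum_{i\in U}z_i\ge(\theta+4\xi)w. \tag{5}$$
The verifier's earlier labels differ from $x'$ in the name or the session. So for $i\in U$, the position is available and $V_i$ is untouched.

*Correct delivery.* Here $x'$ is the prover's label, and the transport pairs are perfect. For $i\in U$, the operator $O_h$ simply moves $P_i$ into $P'_i$. By (5), the outcomes on $U$ sum to at least $(\theta+4\xi)w$ with certainty. The other outcomes are nonnegative, so the test passes.

*A false claim.* Here the prover has never formed $x'$, because its label as prover in this session contains its true record. Thus $O_h$ acts as the identity on $V_iP_i$ for every $i\in U$. This holds whatever Eve did to the transport run.

Let $R$ and $R'$ be the projectors of Lemma 5 on the positions in $U$, and put $\phi_h=O_hG\psi$. By (5), $R\phi_h=\phi_h$. If the test passes, its outcomes on $U$ sum to at least
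$$(\theta+4\xi)w-3\xi w\ge(\theta+\xi)|U|.$$
Since $|U|\ge w/2$, the total weight of passing, over histories with a false claim, is at most
$$\sum_h\|R'R\phi_h\|^2\le e^{-\xi^2w/4}\sum_h\|\phi_h\|^2\le e^{-\xi^2w/4}.\qquad∎$$

#### 5.2.3 No extendible side

Set $t=\lfloor(1-\varepsilon)T\rfloor$, and let a party accept a claim exactly when it passes a test. By Lemma 14, except with negligible probability, no false claim is accepted and both parties accept the claims of $g^\circ$ in slot $j_5$. Lemma 11 applies with $d=0$. The error rate $t/(2T)$ is at least $1/2-\varepsilon$.

#### 5.2.4 One extendible side

Suppose $\rho$ is $B$-extendible but not $A$-extendible; the other case is symmetric. Let each position hold $k+1$ copies of $\rho$, with $k$ as in (1). The first copy serves for distillation and for Alice's proofs, for which (W) holds as before.

On the other $k$ copies, Bob initially performs the measurement with Kraus operators
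$$E_1=(\Lambda_B^\dagger\Lambda_B)^{1/2},\qquad E_0=(I-E_1^2)^{1/2}.$$
Let $\pi\in\{0,1\}^n$ be his outcomes. If Alice had a copy $C$ of the outcome at a position, the state there would be
$$\sigma=\sum_{b\in\{0,1\}}|b\rangle\langle b|^C\otimes(I\otimes E_b)\rho^{\otimes k}(I\otimes E_b).$$
Put $V=CA^k$ and $P=B^k$.

The state $\sigma$ is not $P$-extendible. Indeed, $P$-extendibility is preserved by filters on $V$ and by channels on $P$. Filter on $C=1$ and apply $\Lambda_A$. On $P$, apply a channel extending the partial isometry in the polar decomposition of $\Lambda_B$. The result is (1), whose fidelity exceeds the limit $3/4$ of Lemma 4. Hence $\sigma^{\otimes n}$ satisfies (W) with Bob as prover.

Before the slots begin, Bob sends $\pi$ in a *preamble* of $T$ symbols, using a code whose words pairwise agree in at most $\gamma T$ places. For a string $\pi'$, let $v_0(\pi')$ be the agreement of its encoding with the received preamble, minus $\gamma T$. If the preamble suffers $e_0$ corruptions, then
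$$v_0(\pi)\ge(1-\gamma)T-e_0,\qquad v_0(\pi')\le e_0\ \text{ for }\pi'\ne\pi. \tag{6}$$

Bob also includes $\pi$ in every fifth exchange. Alice prepares the registers $C_i$ for her test from the string $\pi'$ that she receives there.

For the analysis, imagine that the true registers $C_i$ exist from the outset and are used in a test whenever $\pi'=\pi$. This does not change the experiment. A test with $\pi'\ne\pi$ touches only available positions in the set of its own label, which is all that the proof of Lemma 14 requires of the other tests. The lemma therefore applies to Bob's tests, and to Alice's tests on histories with $\pi'=\pi$.

Set $t=\lfloor(1-\varepsilon)T\rfloor$. Bob accepts a claim when it passes. Alice accepts a claim $c$ once it has passed with some string $\pi'$ and
$$v_0(\pi')+\sum_jv_j(c)>t.$$
A false claim passes with $\pi'=\pi$ only with negligible probability. For a false claim and $\pi'\ne\pi$, (2) and (6) bound the left side by $e_0+e\le t$.

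In session $g^\circ$, both true claims pass except with negligible probability, and Alice receives $\pi$. By (6), $v_0(\pi)\ge t-e_0$, so she accepts once her claim has more than $e_0$ votes. Lemma 11 applies with $d=e_0$. There are $3T$ transmissions, so the error rate is at least $1/3-\varepsilon$. This proves Theorem 13. ∎

### 5.3 Proof of Corollary 2

Werner states are distillable for $F>1/2$ [2], and are symmetric between the parties. By Lemma 4, they are not extendible for $F>3/4$. The same lemma gives an extendible state of fidelity $3/4$. Twirling its extension by $U\otimes\bar U\otimes\bar U$ shows that $W_{3/4}$ is extendible. Mixing with $I/4$ covers $1/4\le F\le3/4$.

The erased pair is $B$-extendible: give the second qubit to $B$ with probability $1-p$, to $B'$ with probability $1-p$, and otherwise to neither. A filter on $B$ produces $\Phi$, so the state is distillable and not $A$-extendible.

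Finally, there are undistillable states $\tau$ on which local measurements yield, within arbitrarily small trace distance, a common uniform bit independent of the purification [10]. An extension on either side would let the holder of the purification predict this bit. So $s(\tau)=0$. An extension of $W_{3/4}\otimes\tau$ would restrict to one of $\tau$, so this distillable state also has $s=0$. ∎

## 6. Adversarial Noise on the Entanglement

Here the source consists of $n$ pairs of qubits. Eve chooses any state supported on the span of the strings of Bell states in which at most $\eta n$ entries differ from $\Phi$, and keeps its purification. This covers every attack on perfect pairs whose Kraus operators are combinations of Pauli operators of weight at most $\eta n$, the notion of adversarial quantum noise in Ref. [4]. We prove Theorem 3 for this source.

### 6.1 Proof of Achievability

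If $\eta<1/4$, then (W) holds with certainty for $M=\Phi$ and $7\xi=1/4-\eta$. Section 4 and Sections 5.2.1–5.2.3 use the source only through (W) and Lemma 9. It remains to establish the conclusion of that lemma for every $\eta<1/2$.

We use the recurrence method [2, 3]. Applying $U\otimes\bar U$ for a random one-qubit Clifford $U$ dephases a pair in the Bell basis and turns it into the Werner state of the same fidelity. One recurrence step applies local operations to two copies of $W_F$ and compares two measurement outcomes. It succeeds with probability at least $1/2$ and, after twirling, leaves $W_{F'}$. The map $F\mapsto F'$ is continuous, fixes $1$, and satisfies $F'>F$ on $(1/2,1)$.

By compactness, a fixed number $r$ of levels brings every $F\in[1-\eta,1]$ to at least $0.99$. On a block of $2^r$ pairs, the parties can perform all levels first and compare the outcomes afterwards. Follow this by the encoded teleportation of Lemma 9. Given common coins, we obtain a two-exchange protocol $\mathcal R$ on $\ell$ pairs, beginning with a twirl of each pair. It uses $O(\ell)$ coins and bits of communication, and outputs $\Omega(\ell)$ pairs. On $W_F^{\otimes\ell}$ its infidelity is at most $e^{-c\ell}$, with $c>0$ uniform over $F\ge1-\eta$.

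To build a protocol with parameter $\beta$, take small constants $\alpha\le\beta$ and $\mu\le\min\{\alpha^2/2,c/2\}$, and put $\ell=\lfloor\mu n\rfloor$. Each party independently chooses its disjoint reserved sets uniformly at random, the set for this protocol having size $\lfloor\alpha n\rfloor$.

In the first exchange, the parties announce these two sets. Their intersection has at least $\ell$ elements except with negligible probability. In the second exchange, Alice announces a uniformly random $\ell$-subset of the intersection, an ordering of it, and the coins for $\mathcal R$. The last two exchanges run $\mathcal R$ on the selected pairs. A party that receives a subset not contained in its own reserved set uses dummy messages and outputs.

Suppose first that the ordering is uniformly random. Because of the twirl, we may assume that the source is a single Bell string, with a fraction $F\ge1-\eta$ of entries equal to $\Phi$. By symmetry, the selected pairs form a uniform sample without replacement. The probability of any sample is at most
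$$\frac{n^\ell}{n(n-1)\cdots(n-\ell+1)}\le e^{\ell^2/n}\le e^{\mu\ell}$$
times its probability under sampling with replacement. Sampling with replacement, followed by twirling, gives $W_F^{\otimes\ell}$. The infidelity is therefore at most $e^{-c\ell/2}$.

A uniform ordering is too long to transmit, so we apply Newman's argument [15]. Draw a list of $8^\ell$ random permutations of $[\ell]$, and fix a Bell string of length $\ell$. By Hoeffding's inequality, the average infidelity over the list exceeds the average over all permutations by more than $2^{-\ell}$ with probability at most $\exp(-2^{\ell+1})$. There are only $4^\ell$ strings, so one list works for all of them. Alice picks her ordering from this fixed list, using $3\ell$ bits.

The total communication is $O(\alpha\log(1/\alpha))\,n$ bits, which is at most $\beta n$ for small $\alpha$. This establishes Lemma 9 for the present source. ∎

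### 6.2 Proof of Optimality

The first attack in Section 5.1 works for any source, so the threshold never exceeds $1/2$.

Let $\eta>1/4$. By the Chernoff bound, $W_{3/4}^{\otimes n}$ is within $2^{-\Omega(n)}$ of a permitted source, and the same holds for suitable purifications. If $N'\le4t$, the attack of Section 5.1 thus causes error at least $1/2-2^{-\Omega(n)}$.

Moreover, $n$ must grow with $N$. A protocol of length $N$ can distribute $N/2$ EPR pairs. LOCC cannot increase Schmidt number, so the fidelity of its simulation is at most $2^{n-N/2}$. Hence the threshold is at most $1/4$.

Finally, let $\eta\ge1/2$. The separable state $\left(\frac12|00\rangle\langle00|+\frac12|11\rangle\langle11|\right)^{\otimes n}$ arises by applying a phase flip to each EPR pair with probability $1/2$. With probability at least $1/2$ there are at most $n/2$ flips, and conditioning on this event gives a permitted source. From the separable state, LOCC produces three EPR pairs with fidelity at most $1/8$. From the conditioned state, the fidelity is therefore at most $1/4$. Simulation fails even over a noiseless classical channel. ∎

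## 7. Conclusion: Discussion and Open Questions

When the order of speaking is fixed and Eve holds the purification, the error rate that a state can support over large alphabets depends on just two of its properties. Distillability decides whether simulation is possible. Extendibility on a party's side decides whether that party needs about $t$ or about $2t$ transmissions to overcome $t$ corruptions.

Several questions remain. At the single value $\eta=1/4$, our arguments place the threshold only between $1/4$ and $1/2$. The number of sessions makes our alphabet very large, and the thresholds over a binary channel are not determined here. It would also be interesting to know how the classification changes when the order of speaking is adaptive, or when Eve holds only part of the purification.
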